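# Proper One Bit Matrix Completion in Polynomial Time with Near-Minimax Mean Absolute Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In one bit matrix completion, an $m\times n$ matrix ($m\le n$) of rank at most $r$, with entries bounded by $\alpha$, is estimated from $N$ noisy signs. Call an estimator *proper* if its output satisfies both constraints exactly. We give a randomized polynomial time proper estimator whose mean absolute error is $\mathcal O(\sqrt{rn\log(n)/N})$, which is minimax optimal up to the factor $\sqrt{\log n}$. The result holds under uniform sampling with $N\ge m\log n$, for fixed $\alpha$ and a fixed link with strongly convex losses, such as the logistic or probit link. It allows every rank and needs no incoherence, singular value gap or initialization.

The main tool is a model-free procedure that makes any Frobenius-accurate estimate proper. In Frobenius norm, we obtain the same rate after either omitting a small fixed fraction of the rows and columns or allowing rank $\mathcal O(r\log m)$. We also show that the greedy algorithm previously proposed for this problem is inconsistent on a fully observed matrix of rank two.

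## 1 Introduction

One bit matrix completion, introduced by Davenport et al. [6], models binary ratings as noisy signs of the entries of a low-rank matrix. Recovery from few entries requires that the matrix is not too spiky [17], so the natural parameter space is

$$\mathcal C(\alpha,r)=\{\mathbf X\in\mathbb R^{m\times n}:\ \mathrm{rank}(\mathbf X)\le r,\ \|\mathbf X\|_\infty\le\alpha\}.$$

Bhaskar and Javanmard [3] and Ni and Gu [18] studied maximum likelihood over this set. It is not known how to compute that estimator efficiently, and closely related problems are NP-hard [8, 10].

Efficient methods either leave $\mathcal C(\alpha,r)$ or assume more. The estimators of [4, 6] relax the rank constraint. So does the nuclear norm penalized estimator of Klopp et al. [13], which attains the rate $\sqrt{rn\log(n)/N}$. Factorized gradient methods [5, 22] keep the rank, but their guarantees depend on the smallest nonzero singular value of the truth. The two constraints are difficult to restore afterwards, because truncating singular values creates large entries and clipping entries raises the rank.

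Ni and Gu [18] sought an efficient algorithm attaining the rate $\sqrt{rn\log(n)/N}$ over $\mathcal C(\alpha,r)$, and proposed a greedy rank-one method. Its iterates are guaranteed to lie in the class only for $r$ steps. Moreover, we show in Section 5 that its stated convergence guarantee is false.

In this paper we construct a polynomial time estimator that lies in $\mathcal C(\alpha,r)$ and attains this rate in mean absolute error. We assume uniform sampling, $N\ge m\log n$, and the conditions on the link used in [18]. Mean absolute error is the criterion of the real data experiment in [18], and it controls the total variation distance between the fitted and true laws of an observation. To our knowledge, no earlier efficient proper estimator has a sample complexity nearly linear in $rn$ over the whole class.

We do not prove the same rate for the full Frobenius error of our proper estimator. For that quantity we obtain only the square root of the rate. The rate itself holds in Frobenius norm after omitting a small fixed fraction of the rows and columns, or after allowing rank $\mathcal O(r\log m)$.

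The construction has three steps.

1. We run conditional gradient descent [11] over *probability distributions* on rank $r$ matrices. It converges linearly to a distribution with small variance whose mean nearly satisfies the entry bound.
2. We show that small variance forces the mean to consist of a part of rank $r-k$ and a remainder of small nuclear norm, for some $k$.
3. We fit the remainder into the $k$ unused dimensions by a random projection. This spreads its error over the entries, and a rescaling of rows and columns then restores the entry bound.

Several ingredients have precedents. The relaxation in the first step is the convex envelope of rank constrained least squares [9, 14]. Unbiased low-rank approximations of minimum variance were studied in [2]. Entrywise approximation by random projection is standard for approximate rank [1, 20], and rounding to an exact dimension appears in subspace approximation [7]. Bounded low-rank approximation was treated by coordinate descent in [12]. What is new here is an error guarantee that keeps both constraints exactly and loses only a factor $\mathcal O(\sqrt{\log n})$.

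Section 2 describes the model and the algorithm. Section 3 states the theorems and Section 4 proves them. Section 5 gives the counterexample, and Section 6 concludes.

**Notation** We assume $1\le r\le m\le n$ and $n\ge4$, and write $\ell=\min\{r,\log n\}$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The entrywise norms are $\|\mathbf X\|_1=\sum_{ij}|X_{ij}|$ and $\|\mathbf X\|_\infty=\max_{ij}|X_{ij}|$. We write $\mathcal P_r$ for a best approximation of rank at most $r$ in Frobenius norm, and $\mathrm{clip}$ for the projection onto $\mathcal B=\{\mathbf X:\|\mathbf X\|_\infty\le\alpha\}$. The letters $C,C_0,C_1$ denote universal constants.

## 2 The Proposed Estimator and Algorithm

### 2.1 Probabilistic Model

Let $\mathbf X^*\in\mathcal C(\alpha,r)$. Each index $(i,j)$ belongs to $\Omega$ independently with probability $q=N/(mn)\le1$. For $(i,j)\in\Omega$ we observe independent signs $Y_{ij}$ with $\mathbb P(Y_{ij}=1)=p(X^*_{ij})$, where the link $p$ is known. Put $g_{1}=-\log p$ and $g_{-1}=-\log(1-p)$. The negative log-likelihood is

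$$f_\Omega(\mathbf X)=\sum_{(i,j)\in\Omega}g_{Y_{ij}}(X_{ij}).$$

### 2.2 Pilot Estimator

We start from the penalized estimator of [13]. Let $\mathbf A\in\mathcal B$ solve

$$\min_{\mathbf X\in\mathcal B}\ q^{-1}f_\Omega(\mathbf X)+\lambda\|\mathbf X\|_*,\qquad \lambda=C_0L_\alpha\sqrt{n/q},\tag{2.1}$$

to additive accuracy $\lambda^2r/\gamma_\alpha$. Here $C_0$ is a sufficiently large universal constant, and $L_\alpha,\gamma_\alpha$ are defined in Assumption 3.1. The rank of $\mathbf A$ is not constrained.

### 2.3 Conditional Gradient Descent and Rounding

**Algorithm 1** Proper rounding of a matrix $\mathbf A$

1. Set $\mathbf Z^0=\mathbf M^0=\mathcal P_r(\mathbf A)$, $\rho=1/(4m)$ and $T=\lceil8m\log(5m)\rceil$.
2. For $t=0,\dots,T-1$, set $\mathbf R^t=\mathbf M^t-\mathrm{clip}(\mathbf M^t)$ and
$$\mathbf Z^{t+1}=\mathcal P_r\Big(\mathbf A-\frac{2m}3\mathbf R^t\Big),\qquad \mathbf M^{t+1}=(1-\rho)\mathbf M^t+\rho\,\mathbf Z^{t+1}.$$
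3. Let $\mathbf M=\sum_{s=1}^m\sigma_s\mathbf u_s\mathbf v_s^\top$ be the singular value decomposition of the last iterate, with $\sigma_1\ge\dots\ge\sigma_m$. Choose $k\in\{0,\dots,r\}$ to minimize $\tau_k/\sqrt{k+1}$, where $\tau_k=\sum_{s>r-k}\sigma_s$.
4. Write $\mathbf M=\mathbf H+\mathbf P\mathbf Q^\top$. Here $\mathbf H$ is the sum of the first $r-k$ terms, and $\mathbf P,\mathbf Q$ have columns $\sqrt{\sigma_s}\,\mathbf u_s$ and $\sqrt{\sigma_s}\,\mathbf v_s$ for $s>r-k$.
5. If $k<32\log n$, set $\mathbf W=\mathbf H$. Otherwise draw $\mathbf G$ with $k$ columns and independent $N(0,1/k)$ entries, and set $\mathbf W=\mathbf H+\mathbf P\mathbf G\mathbf G^\top\mathbf Q^\top$.
6. Let $\epsilon\ge0$ be the smallest number with $|W_{ij}-M_{ij}|\le\epsilon\|\mathbf P_{i\cdot}\|_2\|\mathbf Q_{j\cdot}\|_2$ for all $i,j$. Set
$$a_i=\sqrt\epsilon\Big(\frac mn\Big)^{1/4}\|\mathbf P_{i\cdot}\|_2,\quad b_j=\sqrt\epsilon\Big(\frac nm\Big)^{1/4}\|\mathbf Q_{j\cdot}\|_2,\quad c_j=\max_i(|M_{ij}|-\alpha)_+ .$$
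7. With $\xi_i=a_i^2/(2\alpha)$ and $\zeta_j=(b_j^2+2c_j)/(2\alpha)$, output
$$\widehat X_{ij}=\frac{W_{ij}}{(1+\xi_i)(1+\zeta_j)}.$$

The number $\epsilon$ is finite, since $W_{ij}=M_{ij}$ whenever $\mathbf P_{i\cdot}$ or $\mathbf Q_{j\cdot}$ vanishes.

We also use a variant of the last step. Let $a_0=\|\mathbf a\|_2/\sqrt m$, and let $\bar a_i$ be the smallest of $a_0,2a_0,4a_0,\dots$ that is at least $a_i$. Define

$$\widetilde X_{ij}=\frac{\alpha\,W_{ij}}{\alpha+c_j+\bar a_ib_j}.\tag{2.2}$$

We measure running time in the real arithmetic model, with exact singular value decompositions, Gaussian samples and evaluations of the losses and their derivatives. Algorithm 1 uses $T+2$ singular value decompositions of $m\times n$ matrices.

## 3 Main Theory

The statistical results use the following conditions on the link, which are among those of [18].

**Assumption 3.1.** On $[-\alpha,\alpha]$, the function $p$ is twice continuously differentiable and takes values in $(0,1)$. There are $\gamma_\alpha>0$ and $L_\alpha$ such that, on this interval,

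$$g_{1}''\ge\gamma_\alpha,\qquad g_{-1}''\ge\gamma_\alpha,\qquad \frac{|p'|}{p(1-p)}\le L_\alpha .$$

The logistic and probit links satisfy this for every $\alpha$. For the logistic link, $L_\alpha=1$ and $\gamma_\alpha=e^\alpha/(1+e^\alpha)^2$.

Our first two theorems involve no statistical model. The iterate $\mathbf M^t$ is a convex combination of $\mathbf Z^0,\dots,\mathbf Z^t$. Let $v_t$ be the same convex combination of the numbers $\|\mathbf Z^s-\mathbf A\|_F^2$, and put

$$\Psi_t=v_t+m\|\mathbf M^t-\mathrm{clip}(\mathbf M^t)\|_F^2 .$$

**Theorem 3.2 (Optimization error).** For every $\mathbf A\in\mathbb R^{m\times n}$, $\mathbf X^*\in\mathcal C(\alpha,r)$ and $t\ge0$,

$$\Psi_t\le\Big(3+5m\Big(1-\frac1{8m}\Big)^t\Big)\|\mathbf A-\mathbf X^*\|_F^2 .$$

In particular, $\Psi_T\le4\|\mathbf A-\mathbf X^*\|_F^2$.

**Theorem 3.3 (Rounding error).** For every $\mathbf A\in\mathbb R^{m\times n}$, the outputs always satisfy

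$$\widehat{\mathbf X}\in\mathcal C(\alpha,r),\qquad \|\widetilde{\mathbf X}\|_\infty\le\alpha,\qquad \mathrm{rank}(\widetilde{\mathbf X})\le r\big(2+\tfrac12\log_2m\big).$$

With probability at least $1-4/n^2$, the following hold for every $\mathbf X^*\in\mathcal C(\alpha,r)$ and every $\delta\ge\|\mathbf A-\mathbf X^*\|_F/\sqrt{mn}$.

(a) The proper output satisfies
$$\frac{\|\widehat{\mathbf X}-\mathbf X^*\|_1}{mn}\le101\sqrt\ell\,\delta .$$

(b) For $\eta\in(0,1)$, let $I$ omit the $\lfloor\eta m\rfloor$ rows with largest $\xi_i$, and let $J$ omit the $\lfloor\eta n\rfloor$ columns with largest $\zeta_j$. Then
$$\frac{\|(\widehat{\mathbf X}-\mathbf X^*)_{I\times J}\|_F}{\sqrt{mn}}\le101\sqrt{\ell/\eta}\;\delta .$$

(c) The variant (2.2) satisfies
$$\frac{\|\widetilde{\mathbf X}-\mathbf X^*\|_F}{\sqrt{mn}}\le161\sqrt\ell\,\delta .$$

**Remark 3.4.** An error matrix of rank $r$ with root mean square $\delta$ can have entries of size $\delta\sqrt r$ in every row and column, as a block diagonal matrix shows. Repairing such an error by rescaling can therefore lose a factor $\sqrt r$. Theorem 3.3 reduces the loss to $\mathcal O(\sqrt{\log n})$ with no extra rank. Since $\mathbf A$ is arbitrary, it applies equally to estimators from unquantized observations, such as that of [17].

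Applying Theorem 3.3 to the pilot gives our main result.

**Theorem 3.5 (Total error).** Suppose Assumption 3.1 holds, $\mathbf X^*\in\mathcal C(\alpha,r)$ and $N\ge m\log n$. Apply Algorithm 1 to the pilot (2.1). The procedure runs in time polynomial in $n$ and returns $\widehat{\mathbf X}\in\mathcal C(\alpha,r)$. With probability at least $1-4/n^2-e^{-n}$, conclusions (a)–(c) of Theorem 3.3 hold with $\delta=C_1(L_\alpha/\gamma_\alpha)\sqrt{rn/N}$. In particular,

$$\frac{\|\widehat{\mathbf X}-\mathbf X^*\|_1}{mn}\le C\,\frac{L_\alpha}{\gamma_\alpha}\sqrt{\frac{rn\min\{r,\log n\}}{N}} .\tag{3.1}$$

**Theorem 3.6 (Lower bound).** Under Assumption 3.1, every estimator $\widehat{\mathbf X}$, proper or not, satisfies

$$\sup_{\mathbf X^*\in\mathcal C(\alpha,r)}\frac{\mathbb E\|\widehat{\mathbf X}-\mathbf X^*\|_1}{mn}\ge\frac14\min\Big\{\alpha,\ \frac1{L_\alpha}\sqrt{\frac{rn}N}\Big\}.$$

**Remark 3.7.** For fixed $\alpha$ and $p$, and $N\ge rn$, the bound (3.1) is therefore optimal up to a factor $\mathcal O(\sqrt{\min\{r,\log n\}})$.

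Since $|p'|\le L_\alpha/4$, multiplying (3.1) by $L_\alpha/4$ bounds the total variation distance between the fitted and true laws of $(i,j,Y_{ij})$ for a uniform index. Also, $\|\widehat{\mathbf X}-\mathbf X^*\|_F^2\le2\alpha\|\widehat{\mathbf X}-\mathbf X^*\|_1$. Hence $\mathcal O(rn\log n)$ observations suffice for proper estimation to any fixed accuracy in the full normalized Frobenius norm.

## 4 Proof of The Main Theory

*Proof of Theorem 3.2.* Let $\Delta=\|\mathbf A-\mathbf X^*\|_F$ and $\mathbf R^t=\mathbf M^t-\mathrm{clip}(\mathbf M^t)$. Since $\mathrm{clip}(\mathbf M^t)\in\mathcal B$,

$$\|\mathbf R^{t+1}\|_F^2\le\|\mathbf M^{t+1}-\mathrm{clip}(\mathbf M^t)\|_F^2=\|\mathbf R^t+\rho(\mathbf Z^{t+1}-\mathbf M^t)\|_F^2 .$$

By convexity, $\|\mathbf M^t-\mathbf A\|_F^2\le v_t$, so

$$\|\mathbf Z^{t+1}-\mathbf M^t\|_F^2\le2\|\mathbf Z^{t+1}-\mathbf A\|_F^2+2v_t .$$

We have $v_{t+1}=(1-\rho)v_t+\rho\|\mathbf Z^{t+1}-\mathbf A\|_F^2$ and $m\rho^2=\rho/4$. Together these give

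$$\Psi_{t+1}\le\Big(1-\frac\rho2\Big)v_t+m\|\mathbf R^t\|_F^2+\rho\,\phi(\mathbf Z^{t+1}),\tag{4.1}$$

where

$$\phi(\mathbf Z)=\tfrac32\|\mathbf Z-\mathbf A\|_F^2+2m\langle\mathbf R^t,\mathbf Z-\mathbf M^t\rangle .$$

Up to an additive constant, $\phi(\mathbf Z)$ equals $\frac32\|\mathbf Z-\mathbf A+\frac{2m}3\mathbf R^t\|_F^2$. Thus $\mathbf Z^{t+1}$ minimizes $\phi$ over all matrices of rank at most $r$.

Because $\mathrm{clip}$ is the projection onto a convex set containing $\mathbf X^*$, we have $\langle\mathbf R^t,\mathbf X^*-\mathrm{clip}(\mathbf M^t)\rangle\le0$. Therefore

$$\phi(\mathbf Z^{t+1})\le\phi(\mathbf X^*)\le\tfrac32\Delta^2-2m\|\mathbf R^t\|_F^2 .$$

Substituting in (4.1) gives $\Psi_{t+1}\le(1-\rho/2)\Psi_t+\frac32\rho\Delta^2$, and hence $\Psi_t\le3\Delta^2+(1-\rho/2)^t\Psi_0$.

Finally, $\|\mathbf Z^0-\mathbf A\|_F\le\Delta$ and $\|\mathbf R^0\|_F\le\|\mathbf Z^0-\mathbf X^*\|_F\le2\Delta$. So $\Psi_0\le5m\Delta^2$. $\square$

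The next lemma is the reason that no extra rank is needed. It shows that if the mean of a concentrated distribution on rank $r$ matrices has a large spectral tail, then many of its first $r$ singular values are small.

**Lemma 4.1.** Let $\mathbf Z$ be a random $m\times n$ matrix of rank at most $r$, with mean $\mathbf M$ and $V=\mathbb E\|\mathbf Z-\mathbf M\|_F^2<\infty$. Then some $k\in\{0,\dots,r\}$ satisfies

$$\tau_k=\sum_{s>r-k}\sigma_s(\mathbf M)\le3\sqrt{(k+1)V}.$$

*Proof.* If $V=0$, take $k=0$. Otherwise, write $\mathbf M=\sum_{s\le m}\sigma_s\mathbf u_s\mathbf v_s^\top$, fix $\theta>0$, and let

$$\boldsymbol\Lambda=\sum_{s\le m}(\theta-\sigma_s)_+\mathbf u_s\mathbf v_s^\top .$$

The singular values of $\mathbf M+\boldsymbol\Lambda$ are $\max\{\sigma_s,\theta\}$. The Eckart–Young theorem and $\mathbb E\mathbf Z=\mathbf M$ give

$$\sum_{s>r}\max\{\sigma_s,\theta\}^2\le\mathbb E\|\mathbf Z-\mathbf M-\boldsymbol\Lambda\|_F^2=V+\sum_{s\le m}(\theta-\sigma_s)_+^2 .$$

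For all $\sigma\ge0$ we have $\max\{\sigma,\theta\}^2-(\theta-\sigma)_+^2\ge\theta\sigma$. Writing $h(\theta)=|\{s\le r:\sigma_s<\theta\}|$, we obtain

$$\theta\tau_0\le V+\theta^2h(\theta).\tag{4.2}$$

Let $\theta_k=\sqrt{V/(k+1)}$, and take the smallest $k\ge0$ with $h(\theta_k)\le k$. Then $k\le r$, and (4.2) gives

$$\tau_0\le V/\theta_k+k\theta_k\le2\sqrt{(k+1)V}.$$

If $k=0$ we are done. If $k\ge1$, minimality gives $h(\theta_{k-1})\ge k$. Hence $\sigma_{r-k+1},\dots,\sigma_r$ are all below $\sqrt{V/k}$, and $\tau_k\le\tau_0+\sqrt{kV}$. $\square$

**Lemma 4.2.** With probability at least $1-4/n^2$, the number $\epsilon$ in Algorithm 1 satisfies $\epsilon\sqrt{k+1}\le8\sqrt\ell$.

*Proof.* Suppose first that $k<32\log n$. Then $\epsilon\le1$ by the Cauchy–Schwarz inequality, and $k+1\le\min\{2r,33\log n\}\le64\ell$.

Otherwise $r\ge k\ge32\log n$, so $\ell=\log n$. Put $\epsilon_0=\sqrt{32\log(n)/k}\le1$. For a fixed vector $\mathbf x$, the chi-square tail bound gives

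$$|\mathbf x^\top(\mathbf G\mathbf G^\top-\mathbf I)\mathbf x|\le\epsilon_0\|\mathbf x\|_2^2$$

except with probability $2e^{-k\epsilon_0^2/8}=2n^{-4}$. Apply this to the at most $2mn$ vectors $\mathbf x\pm\mathbf y$, where $\mathbf x$ and $\mathbf y$ are normalized nonzero rows of $\mathbf P$ and $\mathbf Q$. By polarization, $\epsilon\le\epsilon_0$ except with probability $4/n^2$. Finally, $\epsilon_0^2(k+1)\le64\log n$. $\square$

*Proof of Theorem 3.3.* We first check the constraints. By construction, $\mathrm{rank}(\mathbf W)\le(r-k)+k=r$. Step 6 gives $|W_{ij}-M_{ij}|\le a_ib_j$, so

$$|W_{ij}|\le\alpha+c_j+a_ib_j\le\alpha(1+\xi_i+\zeta_j)\le\alpha(1+\xi_i)(1+\zeta_j).\tag{4.3}$$

Rescaling rows and columns preserves rank, so $\widehat{\mathbf X}\in\mathcal C(\alpha,r)$.

The first inequality in (4.3) also gives $\|\widetilde{\mathbf X}\|_\infty\le\alpha$. Since $a_i\le\sqrt m\,a_0$, the numbers $\bar a_i$ take at most $2+\frac12\log_2m$ values. On the rows sharing one value, $\widetilde{\mathbf X}$ is a column rescaling of $\mathbf W$. This proves the rank bound for $\widetilde{\mathbf X}$.

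Now assume the event of Lemma 4.2, which does not depend on $\mathbf X^*$. Theorem 3.2 gives

$$v_T\le4mn\delta^2,\qquad \frac1n\sum_jc_j^2\le\frac1n\|\mathbf M-\mathrm{clip}(\mathbf M)\|_F^2\le4\delta^2.\tag{4.4}$$

The matrix $\mathbf M$ is the mean of a distribution on $\mathbf Z^0,\dots,\mathbf Z^T$ whose variance is at most $v_T$. By Lemma 4.1 and the choice of $k$, we have $\tau_k\le6\delta\sqrt{mn(k+1)}$. Since $\|\mathbf P\|_F^2=\|\mathbf Q\|_F^2=\tau_k$, Lemma 4.2 yields

$$\frac1m\sum_ia_i^2=\frac1n\sum_jb_j^2=\frac{\epsilon\tau_k}{\sqrt{mn}}\le48\sqrt\ell\,\delta.\tag{4.5}$$

Moreover, $\|\mathbf W-\mathbf M\|_F\le\epsilon\tau_k$ and $\|\mathbf M-\mathbf A\|_F^2\le v_T$. Let $\bar\xi$ and $\bar\zeta$ be the averages of the $\xi_i$ and the $\zeta_j$. From (4.4), (4.5) and $\ell\ge1$,

$$\frac{\|\mathbf W-\mathbf X^*\|_F}{\sqrt{mn}}\le51\sqrt\ell\,\delta,\qquad \alpha(\bar\xi+\bar\zeta)\le50\sqrt\ell\,\delta.\tag{4.6}$$

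For any $w\in[0,1]$ we have

$$|wW_{ij}-X^*_{ij}|\le|W_{ij}-X^*_{ij}|+\alpha(1-w).\tag{4.7}$$

Taking $w=(1+\xi_i)^{-1}(1+\zeta_j)^{-1}$, for which $1-w\le\xi_i+\zeta_j$, gives

$$|\widehat X_{ij}-X^*_{ij}|\le|W_{ij}-X^*_{ij}|+\alpha\xi_i+\alpha\zeta_j.\tag{4.8}$$

Averaging (4.8) and using (4.6) proves (a).

For (b), every $i\in I$ has $\xi_i\le\bar\xi/\eta$, so $m^{-1}\sum_{i\in I}\xi_i^2\le\bar\xi^2/\eta$. The same argument applies to the columns. The claim follows from (4.6), (4.8) and the triangle inequality.

For (c), inequality (4.7) gives

$$|\widetilde X_{ij}-X^*_{ij}|\le|W_{ij}-X^*_{ij}|+c_j+\bar a_ib_j .$$

Since $\bar a_i^2\le a_0^2+4a_i^2$, the bounds (4.4)–(4.6) show that the root mean square error is at most $(51+2+48\sqrt5)\sqrt\ell\,\delta\le161\sqrt\ell\,\delta$. $\square$

It remains to bound the error of the pilot. The next lemma is a variant of the bound in [13], proved with the convexity argument of van de Geer [21]. We claim no novelty for it. Besides symmetrization and contraction [15], the proof uses two published results.

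- *Seginer's theorem* [19]. For a matrix with i.i.d. centered entries, the expected spectral norm is at most $C$ times the sum of the expected largest Euclidean row norm and the expected largest Euclidean column norm.
- *Talagrand's inequality* [16]. Let $\Gamma$ be the supremum of the absolute values of a separable family of centered sums of functions of independent variables. Suppose each summand is bounded by $b$ and each sum has variance at most $s^2$. Then $\Gamma\le C(\mathbb E\Gamma+s\sqrt x+bx)$ with probability at least $1-e^{-x}$.

**Lemma 4.3.** Under the assumptions of Theorem 3.5, with probability at least $1-e^{-n}$,

$$\frac{\|\mathbf A-\mathbf X^*\|_F}{\sqrt{mn}}\le9C_0\frac{L_\alpha}{\gamma_\alpha}\sqrt{\frac{rn}N}.$$

*Proof.* Write $L=L_\alpha$ and $\gamma=\gamma_\alpha$. Assumption 3.1 gives $|g_{\pm1}'|\le L$. Integrating $g_1''\ge\gamma$ over $[-\alpha,\alpha]$ then gives $\alpha\gamma\le L$.

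Let $F(\mathbf X)=q^{-1}(f_\Omega(\mathbf X)-f_\Omega(\mathbf X^*))$. The gradient of $\mathbb EF$ vanishes at $\mathbf X^*$, so $\mathbb EF(\mathbf X)\ge\frac\gamma2\|\mathbf X-\mathbf X^*\|_F^2$ on $\mathcal B$. Put $K=20\lambda r/\gamma$ and

$$\Gamma=\sup\big\{|F(\mathbf X)-\mathbb EF(\mathbf X)|:\ \mathbf X\in\mathcal B,\ \|\mathbf X-\mathbf X^*\|_*\le K\big\}.$$

Symmetrization and contraction give $\mathbb E\Gamma\le CLKq^{-1}\mathbb E\|\boldsymbol\Sigma\|_2$, where $\boldsymbol\Sigma$ has independent random signs on $\Omega$ and zeros elsewhere. The squared row and column norms of $\boldsymbol\Sigma$ are binomial with means at most $qn$, and $qn\ge\log n$. By Seginer's theorem and the Chernoff bound, $\mathbb E\|\boldsymbol\Sigma\|_2\le C\sqrt{qn}$.

The summands of $F$ are bounded by $2\alpha L/q$, and on the set above their total variance is at most $L^2K^2/q$. Talagrand's inequality with $x=n$ gives

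$$\Gamma\le C\big(LK\sqrt{n/q}+\alpha Ln/q\big)\le\lambda K/2$$

with probability at least $1-e^{-n}$. The last inequality holds for large $C_0$, because $\alpha\gamma\le L$ implies $K\ge\alpha\sqrt{n/q}$.

On this event, let $\mathbf E=w(\mathbf A-\mathbf X^*)$, where $w\in(0,1]$ is the largest value with $\|\mathbf E\|_*\le K$. By convexity and the near optimality of $\mathbf A$,

$$\frac\gamma2\|\mathbf E\|_F^2+\lambda\big(\|\mathbf X^*+\mathbf E\|_*-\|\mathbf X^*\|_*\big)\le\frac{\lambda K}2+\frac{\lambda^2r}\gamma .$$

Let $\mathbf E_\perp$ be the part of $\mathbf E$ orthogonal to both the row space and the column space of $\mathbf X^*$. Then $\|\mathbf X^*+\mathbf E_\perp\|_*=\|\mathbf X^*\|_*+\|\mathbf E_\perp\|_*$, and $\mathbf E-\mathbf E_\perp$ has rank at most $2r$. Therefore

$$\|\mathbf X^*+\mathbf E\|_*-\|\mathbf X^*\|_*\ge\|\mathbf E\|_*-2\sqrt{2r}\,\|\mathbf E\|_F .$$

Using $2\sqrt{2r}\,\lambda x\le\gamma x^2/4+8\lambda^2r/\gamma$, we obtain

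$$\frac\gamma4\|\mathbf E\|_F^2+\lambda\|\mathbf E\|_*\le\frac{19\lambda^2r}\gamma<\lambda K .$$

Thus $\|\mathbf E\|_*<K$, which forces $w=1$. The same inequality then gives $\|\mathbf A-\mathbf X^*\|_F\le9\lambda\sqrt r/\gamma$. $\square$

*Proof of Theorem 3.5.* The error bounds follow from Lemma 4.3 and Theorem 3.3.

For the running time, the objective in (2.1) is convex and Lipschitz with constant $L_\alpha\sqrt{mn}/q+\lambda\sqrt m$, and $\mathcal B$ has diameter $2\alpha\sqrt{mn}$. Since $\alpha\gamma_\alpha\le L_\alpha$, the product of these two numbers divided by the accuracy $\lambda^2r/\gamma_\alpha$ is polynomial in $n$. Projected subgradient descent therefore computes $\mathbf A$ in polynomial time. $\square$

*Proof of Theorem 3.6.* We use Assouad's method with a block construction similar to that in [6]. Split the rows into $r$ groups of size at most $2m/r$, and call the intersection of a group with a column a cell. Give each cell an independent uniform value in $\{-h,h\}$, where

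$$h=\min\Big\{\alpha,\ \frac1{2L_\alpha}\sqrt{\frac{rn}N}\Big\}.$$

The resulting matrix lies in $\mathcal C(\alpha,r)$.

The Kullback–Leibler divergence between the two laws of one observed sign is at most the symmetrized divergence, which is

$$\big(p(h)-p(-h)\big)\big(\mathrm{logit}\,p(h)-\mathrm{logit}\,p(-h)\big)\le\frac{L_\alpha h}2\cdot2L_\alpha h=L_\alpha^2h^2 .$$

Changing one cell therefore changes the law of the data by a divergence of at most $q(2m/r)L_\alpha^2h^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence each entry has Bayes risk at least $h/2$ under absolute loss, and averaging over the entries proves the theorem. $\square$

## 5 A Counterexample for Greedy Rank-One Updates

The algorithm of [18] starts at $\mathbf X^0=\mathbf 0$. At step $t$ it takes a top singular pair $(\mathbf u,\mathbf v)$ of $-\nabla f_\Omega(\mathbf X^t)$. It then chooses $\mathbf X^{t+1}\in\mathcal B$ among the nonnegative combinations of $\mathbf X^t$ and $\mathbf u\mathbf v^\top$.

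According to [18, Theorem 3.6], the normalized Frobenius error becomes $\mathcal O(\sqrt{rn\log(n)/N})$ as $t\to\infty$. The following proposition contradicts this, for any choice of the nonnegative coefficients.

**Proposition 5.1.** Take the logistic link, $\alpha=\log3$ and $m=n$, and observe every entry. For all large $n$ there is $\mathbf X^*\in\mathcal C(\alpha,2)$ such that, with probability tending to one,

$$\inf_{t\ge0}\ \frac{\|\mathbf X^t-\mathbf X^*\|_F}{n}\ \ge\ \inf_{t\ge0}\ \frac{\|\mathbf X^t-\mathbf X^*\|_1}{n^2}\ \ge\ \frac1{2000}.$$

*Proof.* Let $\beta=10^{-3}$, and fix $S\subseteq\{1,\dots,n\}$ of size $d\in[\beta^4n,2\beta^4n]$. Let $B_{ij}=1$ if $i\in S$ or $j\in S$, and $B_{ij}=\beta$ otherwise. Define $\mathbf X^*$ by $p(X^*_{ij})=\frac12+\frac14B_{ij}$. It has rank at most two, and its entries lie in $[\beta,\alpha]$.

For the logistic link,

$$-4\nabla f_\Omega(\mathbf X)=\mathbf B+\boldsymbol\Xi-\mathbf D,\qquad \boldsymbol\Xi=2\mathbf Y-\mathbf B,\qquad D_{ij}=4p(X_{ij})-2,$$

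and $|D_{ij}|\le|X_{ij}|$. The entries of $\boldsymbol\Xi$ are independent, centered and bounded. Hence $\|\boldsymbol\Xi\|_2\le\beta^3n$ with probability tending to one, and we assume this event.

Let $\mu(\mathbf X)$ be the average of $\mathbf X$ over $S\times S$. Let $\mathcal K$ be the convex cone defined by

$$\|\mathbf X\|_F\le3\beta^2n\,\mu(\mathbf X),\qquad \max\{\|\mathbf X_{S\cdot}\|_F,\|\mathbf X_{\cdot S}\|_F\}\le3\beta\sqrt{dn}\,\mu(\mathbf X).$$

We claim that at any $\mathbf X\in\mathcal K\cap\mathcal B$, the direction $\mathbf u\mathbf v^\top$ also lies in $\mathcal K$.

Since $\mu(\mathbf X)\le\alpha<4/3$, we have $\|\mathbf D\|_F\le4\beta^2n$ and $\|\mathbf D_{S\cdot}\|_F\le4\beta\sqrt{dn}$. Also $\|\mathbf B-\beta\mathbf 1\mathbf 1^\top\|_F\le\sqrt{2dn}\le2\beta^2n$. Thus $\mathbf B+\boldsymbol\Xi-\mathbf D$ is within $7\beta^2n$ of $\beta\mathbf 1\mathbf 1^\top$ in spectral norm.

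Its top singular value $\sigma$ therefore satisfies $|\sigma-\beta n|\le7\beta^2n$, and $\langle\mathbf u,\mathbf 1\rangle\langle\mathbf v,\mathbf 1\rangle\ge(1-14\beta)n$. After a common change of sign, both inner products lie in $[(1-14\beta)\sqrt n,\sqrt n]$.

On the rows in $S$, the singular vector equation reads

$$\sigma\mathbf u_S=\langle\mathbf v,\mathbf 1\rangle\mathbf 1_S+(\boldsymbol\Xi-\mathbf D)_{S\cdot}\mathbf v .$$

The last term has norm at most $\beta^3n+4\beta\sqrt{dn}\le5\beta\sqrt{dn}$. It follows that

$$\frac1d\sum_{i\in S}u_i\ge\frac{0.9}{\beta\sqrt n},\qquad \|\mathbf u_S\|_2\le\frac{1.1\sqrt d}{\beta\sqrt n}.$$

The same bounds hold for $\mathbf v$. Hence $\mu(\mathbf u\mathbf v^\top)\ge0.8/(\beta^2n)$, and both inequalities defining $\mathcal K$ hold for $\mathbf u\mathbf v^\top$. This proves the claim.

By induction, every iterate lies in $\mathcal K\cap\mathcal B$. Thus $\|\mathbf X^t\|_1\le n\|\mathbf X^t\|_F\le4\beta^2n^2$, while $\|\mathbf X^*\|_1\ge\beta n^2$. The proposition follows because $\beta-4\beta^2\ge1/2000$. $\square$

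The method fails because its direction ignores the entry bound, so it keeps selecting a direction that the bound blocks. In Algorithm 1, the violation $\mathbf R^t$ enters the choice of direction.

## 6 Conclusions

Under uniform sampling with $N\ge m\log n$ and Assumption 3.1, one bit matrix completion has a polynomial time estimator that satisfies the rank and entry constraints exactly. For a fixed link and entry bound, its mean absolute error is within a factor $\mathcal O(\sqrt{\log n})$ of the minimax rate, uniformly over $\mathcal C(\alpha,r)$. The rounding theorem behind this result does not depend on the observation model.

We leave open whether the logarithm can be removed for growing rank, and whether an efficient proper estimator attains the same rate in the full Frobenius norm.
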